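# Sharp dimension gaps for a coderivative qualification condition in parametric vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xue (2020) estimated the coderivatives of efficient point and efficient solution maps under a paratingent condition, which makes the constraint map at most single-valued locally. One of the estimates for the solution map also uses a qualification condition on the constraint map. We show that the two conditions are incompatible when the graph of the constraint map is locally closed and the objective has a nonzero derivative in the decision variable. We then measure how far the first condition must be relaxed. If the constraint map also has the Aubin property, the qualification condition forces almost all nearby values to have positive Hausdorff dimension. For $m$ parameters, Lipschitz modulus below one and qualification modulus at least $\kappa$, the infimum of the excess of the dimension of the graph over $m$ is $(1+o(1))\log 2/\log(1/\kappa)$ if $m=1$ and $\kappa^{m-1+o(1)}$ if $m\ge2$, as $\kappa\to0$. The examples realizing these rates have one decision variable. We also obtain constraint maps with values of arbitrarily small dimension for which the estimate for the efficient point map fails at every point.

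**MSC:** 49J53; 90C29; 28A78

**Keywords:** Parametric vector optimization; Coderivative; Qualification condition; Aubin property; Hausdorff dimension

## 1 Introduction

Let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^s$ and $C:\mathbb R^m\rightrightarrows\mathbb R^n$, and let $K\ne\{0\}$ be a pointed closed convex cone in $\mathbb R^s$. We study the problem
$$\operatorname{Min}_K\{f(p,x)\mid x\in C(p)\}\tag{1}$$
with parameter $p$. Its efficient point map and efficient solution map are
$$\mathcal F(p)=\operatorname{Min}_K f(p,C(p)),\qquad S(p)=\{x\in C(p)\mid f(p,x)\in\mathcal F(p)\},$$
where $\operatorname{Min}_KY=\{y\in Y\mid (y-K)\cap Y=\{y\}\}$. Throughout, $\bar z=(\bar p,\bar x)\in\operatorname{gph}C$, $\bar y=f(\bar z)$, and $f$ is strictly differentiable at $\bar z$.

The coderivative estimates for $\mathcal F$ in [3, 14] are restricted to multipliers that are uniformly positive on $K$. See also [6], and see [1] for a recent primal approach. Xue [13, Theorem 3.1] removed the restriction and obtained
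$$D^*\mathcal F(\bar p,\bar y)(y^*)\subset\nabla_pf(\bar z)^*y^*+D^*C(\bar z)\big(\nabla_xf(\bar z)^*y^*\big)\quad\text{for all }y^*\in\mathbb R^s.\tag{2}$$
The main hypothesis is the paratingent condition
$$D_*C(\bar z)(0)=\{0\}.\tag{3}$$
In [13, Theorem 4.1(iii)(b)], $D^*S$ is estimated under (3), surjectivity of $\nabla_xf(\bar z)$, and the qualification condition
$$\big[x^*\in\operatorname{rge}\nabla_xf(\bar z)^*,\ \ p^*\in\big(-D^*C(\bar z)(x^*)\big)\cap D^*C(\bar z)(-x^*)\big]\ \Longrightarrow\ (p^*,x^*)=0.\tag{4}$$
Conditions (3) and (4) are numbered (9) and (22) in [13].

Condition (3) makes $C$ at most single-valued near $\bar z$ [9], so one would like to weaken it. The preprint [7, Theorem 4.1] states (2) with the Aubin property in its place. This is too much to ask: for $C\equiv[0,1]^s$, $f(p,x)=x$ and $K=\mathbb R^s_+$, only the right side of (2) is empty at negative $y^*$. Even the two-valued map $C(p)=\{p,-p\}$ violates (2) at the origin. These examples do not tell us how small the values of $C$ can be under (4), or whether small values confine the failure of (2) to exceptional points.

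In this paper we answer both questions. We attach a modulus to (4) and consider constraint maps with locally closed graph and Lipschitz modulus below one, together with objectives such that $\nabla_xf(\bar z)\ne0$. Let $\delta_m(\kappa)$ be the infimum of $\dim\operatorname{gph}C-m$ over all such data for which the modulus of (4) is at least $\kappa$. Here $n$ and $s$ are arbitrary and $\dim$ is Hausdorff dimension. We prove that, as $\kappa\to0$,
$$\delta_1(\kappa)=(1+o(1))\frac{\log2}{\log(1/\kappa)},\qquad \delta_m(\kappa)=\kappa^{m-1+o(1)}\quad(m\ge2).\tag{5}$$
Within this class, therefore, relaxing (3) to finite, countable or zero-dimensional values still leaves (4) unsatisfiable, while any positive dimension is enough. When $\nabla_xf(\bar z)$ is surjective and $\operatorname{gph}\mathcal F$ is locally closed, (4) also rules out (2). Our examples thus give problems with values of arbitrarily small dimension in which (2) fails everywhere.

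The closest geometric results that we know concern residual sets of packings. Eggleston [4] proved the lower bound $\log3/\log2$ for packings of an equilateral triangle by oppositely oriented ones. The extremal set, the Sierpiński gasket, has no opposite normals away from its three corners, and it is the model for our examples. Larman [8] proved a dimension gap for packings by discs, whereas Maio and Ntalampekos [10] showed that there is none for general smooth convex shapes. The principle that branching at every scale raises dimension is familiar from [2]. We know of no earlier estimate in terms of the modulus of (4). To reach the exponent $m-1$ we use nonconvex holes.

Section 2 collects definitions and known facts. Section 3 proves the incompatibility results and the lower bounds in (5). Section 4 contains the matching constructions and their application to (2).

## 2 Basic definitions and preliminaries

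Norms are Euclidean. We write $N(z,\Omega)$ for the limiting normal cone. The coderivative of a set-valued map $\Phi$ at $z\in\operatorname{gph}\Phi$ is
$$D^*\Phi(z)(x^*)=\{p^*\mid(p^*,-x^*)\in N(z,\operatorname{gph}\Phi)\}.$$
The graph of the paratingent derivative $D_*\Phi(z)$ consists of the limits of $(z_k'-z_k)/t_k$, where $t_k\downarrow0$ and $z_k,z_k'\to z$ in $\operatorname{gph}\Phi$.

The map $\Phi$ has the Aubin property at $z=(p,x)$ if, for some $\lambda\ge0$ and some neighborhood $V$ of $x$,
$$\Phi(q)\cap V\subset\Phi(q')+\lambda\|q-q'\|\mathbb B\quad\text{for all }q,q'\text{ near }p,$$
where $\mathbb B$ is the closed unit ball. The infimum of these $\lambda$ is $\operatorname{lip}\Phi(z)$.

We use the following known results. In (F1)–(F3), sets and graphs are locally closed.

- **(F1)** If $\|p^*\|\le\lambda\|x^*\|$ whenever $p^*\in D^*\Phi(z)(x^*)$, then $\operatorname{lip}\Phi(z)\le\lambda$. The Aubin property implies $D^*\Phi(z)(0)=\{0\}$ [12, Theorem 9.40].
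- **(F2)** If $\|p^*\|\ge\kappa\|x^*\|$ whenever $p^*\in D^*\Phi(z)(x^*)$, where $\kappa>0$, then for each $M>1/\kappa$ we have $d(q,\Phi^{-1}(y))\le M\,d(y,\Phi(q))$ for all $(q,y)$ near $z$ [12, Theorem 9.43].
- **(F3)** Limiting normals are limits of proximal normals [12, Exercise 6.18].
- **(F4)** If $\mathcal H^{m+\varepsilon}(\operatorname{gph}C)=0$ with $\varepsilon>0$, then $\mathcal H^\varepsilon(C(p))=0$ for almost every $p$ [11, Theorem 7.7].
- **(F5)** If a Borel set carries a probability measure $\mu$ with $\liminf_{r\to0}\log\mu(x+r\mathbb B)/\log r\ge\alpha$ for $\mu$-almost every $x$, then its dimension is at least $\alpha$ [5, Proposition 10.1].

**Definition 2.1** Let $z\in\Omega$, let $N=N(z,\Omega)$, and let $E$ be a nonzero linear subspace. Put
$$\kappa(\Omega,z,E)=\min_{u\in E,\ \|u\|=1}\big(d(u,N)^2+d(-u,N)^2\big)^{1/2}.$$
The *modulus of* (4) is $\kappa(\operatorname{gph}C,\bar z,E_f)$, where $E_f=\mathbb R^m\times\operatorname{rge}\nabla_xf(\bar z)^*$.

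This number is at most $\sqrt2$, and it is positive exactly when $N\cap(-N)\cap E=\{0\}$. In particular, (4) holds exactly when its modulus is positive.

**Proposition 2.1** *Let $\Omega$ be closed near $z_0\in\Omega$, and let $\kappa(\Omega,z_0,E)\ge\kappa>0$. Put $M=2/\kappa$, and let $\Pi$ be the orthogonal projection onto $E$. For all $z,z'\in\Omega$ near $z_0$ and all small $v\in E$, there are $z_1,z_1'\in\Omega$ with*
$$\Pi(z_1-z_1')=\Pi(z-z')+v,\qquad\|z_1-z\|\le M\|v\|,\qquad\|z_1'-z'\|\le M\|v\|.$$

*Proof* Restrict the linear map $(z,z')\mapsto\Pi(z-z')\in E$ to $\Omega\times\Omega$. The coderivative of the restriction at $(z_0,z_0)$ sends $u\in E$ to $(u,-u)+N\times N$, where $N=N(z_0,\Omega)$. Every element of this set has norm at least $\kappa\|u\|$. Apply (F2). □

## 3 Lower bounds for the constraint map

We first show that (4) conflicts with both (3) and (2).

**Proposition 3.1** *Suppose that* (4) *holds.*

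(i) *If $\operatorname{gph}C$ is closed near $\bar z$ and $\nabla_xf(\bar z)\ne0$, then* (3) *fails.*

(ii) *If $\bar x\in S(\bar p)$, $\operatorname{gph}\mathcal F$ is closed near $(\bar p,\bar y)$, and $\nabla_xf(\bar z)$ is surjective, then* (2) *fails.*

*Proof* (i) Take a unit vector $e\in\operatorname{rge}\nabla_xf(\bar z)^*$. Apply Proposition 2.1 with $z=z'=\bar z$ and $v=(0,te)$, $t\downarrow0$. It gives distinct points $(p_t,x_t)$ and $(p_t,x_t')$ of $\operatorname{gph}C$ tending to $\bar z$. Any cluster point of $(x_t-x_t')/\|x_t-x_t'\|$ is a unit vector in $D_*C(\bar z)(0)$.

(ii) The normal cone to $\operatorname{gph}\mathcal F$ at $(\bar p,\bar y)$ contains a line. Otherwise Proposition 2.1, with $E=\mathbb R^m\times\mathbb R^s$, would give two points of some $\mathcal F(p)$ differing by a small nonzero element of $K$, contrary to efficiency.

Hence there is $(p^*,y^*)\ne0$ with $\pm p^*\in D^*\mathcal F(\bar p,\bar y)(\pm y^*)$. If (2) holds, then the vector
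$$u=\big(p^*-\nabla_pf(\bar z)^*y^*,\,-\nabla_xf(\bar z)^*y^*\big)\in E_f$$
and its negative are both normal to $\operatorname{gph}C$ at $\bar z$. By (4), $u=0$. Surjectivity gives $y^*=0$ and then $p^*=0$, a contradiction. □

**Remark 3.1** By (i), no constraint map with locally closed graph satisfies the hypotheses of [13, Theorem 4.1(iii)(b)]. Part (ii) is analogous to the failure of the usual constraint qualifications for value function constraints, observed by Ye and Zhu [15].

The quantity $\delta_m(\kappa)$ is the infimum of $\dim\operatorname{gph}C-m$ under the following assumption.

**(H$_\kappa$)** The graph of $C$ is closed near $\bar z$, $\operatorname{lip}C(\bar z)<1$, $\nabla_xf(\bar z)\ne0$, and the modulus of (4) is at least $\kappa>0$.

The bound on $\operatorname{lip}C(\bar z)$ is a normalization. For any map with the Aubin property it can be arranged by rescaling $p$, which preserves (4).

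Let $Q\subset\mathbb R^m$ be a closed cube with center $p_Q$ and diameter $\rho$, and let $x\in C(p_Q)$. Divide $Q$ into $b^m$ equal closed subcubes. We say that a subcube $Q'$ *splits* for $(Q,x)$ if $C(p_{Q'})\cap(x+7\rho\mathbb B)$ contains two points at distance at least $35\rho/b$.

**Proposition 3.2** *Assume* (H$_\kappa$)*. Put $M=2/\kappa$, and let $b\ge160\sqrt m\,M$ be an odd integer. If $(p_Q,x)$ is close enough to $\bar z$ and $\rho$ is small enough, then at least $b/4$ subcubes split. If $m=1$, then at least $b-74M$ subcubes split.*

*Proof* All points used below lie within $10\rho$ of $(p_Q,x)$. Thus Proposition 2.1 applies, and so does the Aubin property with constant one. Let $\ell=\rho/\sqrt m$ be the side of $Q$, and take a unit vector $e\in\operatorname{rge}\nabla_xf(\bar z)^*$. We may assume that some subcube does not split.

Given $q_0\in Q$, choose $y_0=y_0'\in C(q_0)$ within $\rho/2$ of $x$. Apply Proposition 2.1 repeatedly with $v=(0,\ell e/(bM))$. This produces $q_j$ and $y_j,y_j'\in C(q_j)$, each moving by at most $\ell/b$ per step, with
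$$\|y_j-y_j'\|\ge\langle e,y_j-y_j'\rangle=\frac{j\ell}{bM}\ge\frac{\|q_j-q_0\|}{M}.\tag{6}$$
Stop at the first index $J$ for which $q_J\notin Q$ or one of $y_J,y_J'$ is farther than $4\rho$ from $x$. By (6), $J$ is finite.

Suppose that the second event occurs, say $4\rho<\|y_J-x\|\le5\rho$. Every center $p_{Q'}$ is within $2\rho$ of $q_J$. Hence $C(p_{Q'})$ contains a point whose distance from $x$ lies in $(2\rho,7\rho]$. It also contains a point within $\rho/2$ of $x$. Then every subcube splits, contrary to our assumption. Therefore $q_J\notin Q$.

If $j<J$ and $q_j\in Q'$, we can move $y_j$ and $y_j'$ into $C(p_{Q'})$ by at most $\rho/(2b)$ each. So (6) gives
$$j<J,\quad q_j\in Q',\quad\|q_j-q_0\|\ge36M\rho/b\quad\Longrightarrow\quad Q'\text{ splits}.\tag{7}$$

Take $q_0=p_Q$. Before leaving $Q$, the sequence $q_j$ visits each of the $(b-1)/2$ concentric layers of subcubes around the central one. By (7), the $i$th layer contains a splitting subcube whenever $i-\frac12\ge36\sqrt m\,M$. There are at least $b/2-1-36\sqrt m\,M\ge b/4$ such layers.

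Now let $m=1$, and suppose that two nonsplitting intervals are separated by a gap of length at least $72M\rho/b$. Start at the midpoint of the gap. Before leaving $Q$, the sequence visits one of the two intervals, which contradicts (7). Hence at most $72M+2\le74M$ intervals fail to split. □

**Theorem 3.1** *Assume* (H$_\kappa$)*. For almost every $p$ near $\bar p$,*
$$\dim C(p)\ge\frac{c_m\,\kappa^{m-1}}{\log(2/\kappa)},\tag{8}$$
*where $c_m>0$ depends only on $m$. If $m=1$, then also*
$$\dim C(p)\ge(1-o(1))\frac{\log2}{\log(1/\kappa)}\tag{9}$$
*for almost every $p$ near $\bar p$, where $o(1)$ depends only on $\kappa$ and tends to zero with it. The same lower bounds hold for $\dim\operatorname{gph}C-m$.*

*Proof* Fix $b$ as in Proposition 3.2, and let $h$ be a number of splitting subcubes that it guarantees. We build a tree of pairs $(Q,x)$ with $x\in C(p_Q)$. The root is $(Q_0,\bar x)$, where $Q_0$ is a small cube centered at $\bar p$. Put $\rho_k=b^{-k}\operatorname{diam}Q_0$.

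At a node $(Q,x)$ of depth $k$, select exactly $h$ splitting subcubes. Over each selected $Q'$, give the node two children, using the two points in the definition of splitting. Over every other $Q'$, give it one child $(Q',x')$ with $\|x'-x\|\le\rho_k$. The points attached to all descendants of $(Q,x)$ stay within $14\rho_k$ of $x$. Thus Proposition 3.2 applies at every node if $Q_0$ is small.

A point $p\in Q_0$ outside the boundaries of all subcubes determines a nested sequence of cubes. Each infinite branch over this sequence converges to a point of $C(p)$, by local closedness. If two such branches first differ at depth $k$, their limits are at least $35\rho_k-28\rho_k=7\rho_k$ apart.

Choose a branch over $p$ by tossing a fair coin whenever there are two children. Let $\mu_p$ be the law of its limit $x$, and let $Y_k$ be the number of tosses in the first $k$ steps. The separation just proved gives
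$$\mu_p(x+\rho_k\mathbb B)\le2^{-Y_k}.$$

Now choose $p$ uniformly in $Q_0$. Given the cubes and coins up to depth $k$, the next subcube is uniformly distributed, so the next step needs a toss with probability exactly $h/b^m$. The increments of $Y_k$ are therefore independent and identically distributed, and $Y_k/k\to h/b^m$ almost surely. Fubini's theorem and (F5) give
$$\dim C(p)\ge\frac{h}{b^m}\cdot\frac{\log2}{\log b}\quad\text{for almost every }p\in Q_0.$$

For (8), take the least admissible $b$ and $h=\lceil b/4\rceil$. For (9), take the least odd $b\ge160M+M\log M$ and $h=\lceil b-74M\rceil$. Then $h/b\to1$ and $\log b\sim\log(1/\kappa)$. The assertion about the graph follows from (F4). □

For single-valued Lipschitz maps, the next statement is a familiar consequence of Rademacher's theorem.

**Corollary 3.1** *Let $C$ have locally closed graph and the Aubin property at $\bar z$. If $\dim C(p)=0$ for almost every $p$ near $\bar p$, then*
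$$D^*C(\bar z)(x^*)\cap\big(-D^*C(\bar z)(-x^*)\big)\ne\emptyset\quad\text{for every }x^*\in\mathbb R^n.$$

*Proof* We may assume that $x^*\ne0$ and, after rescaling $p$, that $\operatorname{lip}C(\bar z)<1$. By Theorem 3.1, (4) fails for $f(p,x)=\langle x^*,x\rangle$. So $N(\bar z,\operatorname{gph}C)$ contains a line spanned by some $(p^*,\lambda x^*)$. By (F1), $\lambda\ne0$, and the assertion follows by scaling. □

## 4 Constraint maps of small dimension

We construct the graphs in $\mathbb R^d$, $d=m+1$, and choose the decision axis at the end. For $\xi\in\mathbb R^m$ and $1\le i\le d$, let $[\xi]_i\in\mathbb R^d$ be obtained from $\xi$ by inserting $1$ as the $i$th coordinate. Let $\tau>0$, and let $I_+$ and $I_-$ be nonempty compact sets with
$$I_+\cup I_-\subset\tfrac1{4d}\mathbb B\subset\mathbb R^m,\qquad0\in I_-,\qquad\operatorname{dist}(I_+,I_-)\ge\tau.\tag{10}$$
All normals to our sets will lie in the closed cone
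$$\mathcal N=\{\lambda\sigma[\xi]_i\mid\lambda\ge0,\ \sigma\in\{+,-\},\ \xi\in I_\sigma,\ 1\le i\le d\}.$$

A *cell* is a compact convex polytope with nonempty interior, each facet of which is perpendicular to some $[\xi]_i$ with $\xi\in I_+\cup I_-$. We call $\xi$ the *slope* of the facet. A facet is *good* if its inner normal lies in $\mathcal N$, and *bad* otherwise. We will cover the bad facets by smaller cells, remove the rest of the interior, and repeat.

**Definition 4.1** A *refinement* of a cell $P$ is a countable family of cells $P'\subset P$, called its children, with the following properties. Here $\Sigma=\partial P\cup\bigcup\partial P'$.

(a) The family is locally finite in $\operatorname{int}P$.

(b) If $B\subset P\setminus\Sigma$ is an open ball with center $c$, and $z\in\partial B\cap\Sigma$, then either $c-z\in\mathcal N$, or some child $P'$ satisfies $B\subset P'$ and $z\in\partial P'$.

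Children may overlap and need not cover $P$. When refinements are iterated starting from $P$, we write $Z(P)$ for the set of points that lie in a cell of every generation.

Put $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, and let $U$ be a linear isometry of $\mathbb R^m$ onto $\mathbf 1^\perp$.

**Proposition 4.1** *Assume* (10)*, and fix $\xi_0\in I_+$. Suppose that an iterated refinement is given for every cell with slopes in $\{0,\xi_0\}$. Then there is a closed set $G\subset\mathbb R^d$ with the following properties.*

(i) *$G$ is covered by countably many of the sets $Z(P)$ and countably many hyperplanes not parallel to $\mathbf 1$.*

(ii) *The map $C(p)=\{x\in\mathbb R\mid Up+8x\mathbf 1\in G\}$ is locally bounded and has nonempty values.*

(iii) *At every $z\in\operatorname{gph}C$ we have $\operatorname{lip}C(z)\le\frac12$ and $\kappa(\operatorname{gph}C,z,\mathbb R^d)\ge\gamma_m\tau$, where $\gamma_m>0$ depends only on $m$.*

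*Proof* Call an open set $H$ a *hole* if $c-z\in\mathcal N$ whenever an open ball in $H$ with center $c$ has a boundary point $z\notin H$. By (F3), all limiting normals to the complement of a hole lie in $\mathcal N$. The interior of a convex polyhedron whose inner facet normals lie in $\mathcal N$ is a hole. A disjoint union of holes is a hole, because balls are connected.

An increasing union $H$ of holes $H_k$ is also a hole. Indeed, take a ball $B\subset H$ with center $c$ and a point $z\in\partial B\setminus H$. Let $c'=(c+z)/2$, and let $z_k$ be a point outside $H_k$ nearest to $c'$. Every cluster point of $z_k$ lies outside $H$ and within $\|z-c'\|$ of $c'$, so it equals $z$. Since $c'-z_k\in\mathcal N$, we get $c-z\in\mathcal N$.

For every cell in the given iterations, define
$$G_0(P)=P,\qquad G_{k+1}(P)=\partial P\cup\bigcup_{P'\text{ child of }P}G_k(P').$$
These sets decrease with $k$, contain $\partial P$, and are closed by (a).

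We show by induction that $P\setminus G_k(P)$ is a hole. This is trivial for $k=0$. Take a ball $B\subset P\setminus G_{k+1}(P)$ with center $c$ and a point $z\in\partial B\cap G_{k+1}(P)$. Then $B$ misses $\Sigma$. If $z\notin\Sigma$, then $z\in G_k(P')\cap\operatorname{int}P'$ for some child $P'$. In this case $B\subset P'$, and the induction hypothesis for $P'$ gives $c-z\in\mathcal N$. If $z\in\Sigma$, then (b) either gives $c-z\in\mathcal N$ or provides a child to which the induction hypothesis applies.

It follows that $H(P)=P\setminus\bigcap_kG_k(P)$ is a hole. The set $P\setminus H(P)$ is covered by $Z(P)$ and the boundaries of $P$ and its descendants.

Next, the cones
$$H^+=\{z\mid\langle[\xi_0]_i,z\rangle>0\text{ for all }i\},\qquad H^-=\{z\mid z_i<0\text{ for all }i\}$$
are holes. They are disjoint, since all coordinates of $\sum_i[\xi_0]_i$ are positive. The unit grid and the hyperplanes $[\xi_0]_i^\perp$ cut $\mathbb R^d$ into cells with slopes in $\{0,\xi_0\}$. Keep the cells $P$ whose interiors miss $H^+\cup H^-$. Let $G$ be the complement of the disjoint union of $H^+$, $H^-$ and the corresponding holes $H(P)$. All limiting normals to $G$ lie in $\mathcal N$.

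By (10), $\langle\mathbf 1,[\xi]_i\rangle\ge\frac12$ and $\|[\xi]_i\|\le2$ for $\xi\in I_+\cup I_-$. So no facet is parallel to $\mathbf 1$, and (i) follows. Also, $Up+8x\mathbf 1$ lies in $H^+$ for $x>\|p\|$ and in $H^-$ for $x<-\|p\|$. A line meeting two of the disjoint holes must meet $G$. This proves (ii).

Normals to $\operatorname{gph}C$ have the form $(U^*\nu,8\langle\mathbf 1,\nu\rangle)$ with $\nu\in\mathcal N$, and $\|\nu\|\le4|\langle\mathbf 1,\nu\rangle|$. Hence (F1) gives $\operatorname{lip}C(z)\le\frac12$.

Finally, take a unit vector in $\mathcal N$ and one in $-\mathcal N$. Either they lie within $\frac18$ of different signed coordinate vectors, or they are the normalizations of $\sigma[\xi]_i$ and $\sigma[\xi']_i$ with $\|\xi-\xi'\|\ge\tau$. In both cases their distance is at least a constant times $\tau$. The fixed linear change of coordinates affects only the constant, and (iii) follows. □

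For one parameter, four normal directions suffice.

**Proposition 4.2** *Let $m=1$, $I_-=\{0\}$ and $I_+=\{\tau\}$, with $\tau$ small. Put $T=\log(1/\tau)$ and $r=2T\tau$. Every cell $P$ has an iterated refinement such that*
$$\dim Z(P)\le1+\frac{\log(2+2/T+4r)}{\log(1/r)}.$$
*Moreover, each line parallel to $\mathbf 1$ meets $Z(P)$ in a set of upper box dimension at most $\log8/\log(1/r)$.*

*Proof* Say that a cell has size $\ell$ if it lies in an axis-parallel rectangle with sides $\ell$ and $\ell/T$, in either order. Let $P$ have size $\ell$.

A bad side has inner normal $\mu=\sigma[\xi]_i$, where $(\sigma,\xi)$ is $(+,0)$ or $(-,\tau)$. Thus there are at most two bad sides for each $i$. For such a side put $\nu=\sigma[\tau-\xi]_i\in\mathcal N$, and let $z^0$ be the endpoint at which $\langle\nu,\cdot\rangle$ is larger. The polygon
$$W=\{z\in P\mid\langle\nu,z-z^0\rangle\le0\}$$
contains the side. On $W$ we have $\langle\mu,z-z^0\rangle\ge0\ge\langle\nu,z-z^0\rangle$, so $W$ lies in the strip $|z_i-z_i^0|\le\tau\ell$.

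Cut these polygons off $P$ one after another. The remaining convex polygon, if it has interior, has only good sides. Divide each piece that was cut off by lines perpendicular to its strip, at spacing $r\ell$. The resulting polygons with nonempty interior are the children. They have size $r\ell$, since $2\tau\ell=r\ell/T$. Together with the remaining polygon they tile $P$, so (a) and (b) hold.

Two of the four possible pieces have length at most $\ell$ along their strips, and the other two have length at most $\ell/T$. So there are at most $(2+2/T)/r+4$ children. A line parallel to $\mathbf 1$ advances by $2\tau\ell<r\ell$ along a strip while crossing it, and hence meets at most eight children. Iteration gives both bounds. □

For $m\ge2$ a bad facet can be covered much more cheaply, by a branching network of thin ridges. The flanks of the ridges have new slopes, and in turn they need ridges on their inner sides. The next proposition supplies slopes for any fixed number of such steps.

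A *frame* is a family $(w_k,D_k)_{k=1}^m$, where the $w_k$ are unit vectors forming a basis of $\mathbb R^m$, and each $D_k=-D_k$ is an $(m-1)$-dimensional convex polytope in $w_k^\perp$.

**Proposition 4.3** *Let $m\ge2$ and $L\ge1$. There is a finite collection of frames such that, for all small $\tau$, there are sets $I_\pm$ satisfying* (10) *and finite sets*
$$\{0\}=X_0\subset X_1\subset\dots\subset X_{L+1}\subset I_+\cup I_-$$
*of cardinality bounded independently of $\tau$, with the following property. If $j\le L$ and $\xi\in X_j\cap I_{-\sigma}$, then for some frame in the collection, all the polytopes $\xi+\tau w_k+D_k$ lie in $I_\sigma$ and have their vertices in $X_{j+1}$.*

*Proof* We first build a tree of polytopes, independent of $\tau$, in the open ball of radius $1/(4d)$. Generation zero is $\{0\}$. We maintain two properties:

- Each vertex of a polytope of the latest generation belongs to no other polytope.
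- Two polytopes meet only if they are parent and child, or are attached at the same vertex.

Let $\xi$ be a vertex of a polytope $\Delta$ of the latest generation. Choose a basis of unit vectors $w_k$ in the interior of the normal cone to $\Delta$ at $\xi$. Then $\xi+w_k^\perp$ meets $\Delta$ only at $\xi$. Complete the basis to a frame so that no vertex of $D_k$ lies in $w_{k'}^\perp$ for $k'\ne k$. Attach the polytopes $\xi+D_k$ as children of $\Delta$. If all the $D_k$ of the new generation are small enough, both properties persist. Stop at generation $L+1$.

Now translate each polytope by $\tau$ times the sum of the vectors $w_k$ belonging to it and to its ancestors. The children at a translated vertex $\xi$ become $\xi+\tau w_k+D_k$. Let $I_-$ and $I_+$ be the unions of the even and the odd generations, respectively. Let $X_j$ consist of the vertices of generations at most $j$.

The function $\langle w_k,\cdot-\xi\rangle$ equals $\tau$ on a child and is nonpositive on its parent, so these two are at least $\tau$ apart. All other pairs of opposite parity are disjoint at $\tau=0$, and hence are at least $\tau$ apart for small $\tau$. This proves (10). □

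Say that a cell has *type* $j$ if all its slopes lie in $X_j$.

**Proposition 4.4** *In the setting of Proposition 4.3, there is a constant $\Gamma$ such that the following statements hold for all small $\tau$ and all $\varepsilon\in(0,1]$.*

(i) *Every cell $P$ of type $j\le L$ has a refinement by cells of type $j+1$ with*
$$\sum(\operatorname{diam}P')^{m+\varepsilon}\le\Gamma\varepsilon^{-1}\tau^{m-1}(\operatorname{diam}P)^{m+\varepsilon}.$$

(ii) *Every cell $P$ of type $L+1$ has a refinement by axis-parallel cubes with*
$$\sum(\operatorname{diam}P')^{m+\varepsilon}\le\Gamma\varepsilon^{-1}(\operatorname{diam}P)^{m+\varepsilon}.$$

*Proof* We may assume that $\operatorname{diam}P=1$. Constants below depend only on $m$, $L$ and the frames. In particular, the number of facets of $P$ is bounded.

(ii) Use the maximal dyadic cubes contained in $P$. They have disjoint interiors, cover $\operatorname{int}P$, and are locally finite there, so (a) and (b) hold. The parent of each such cube meets $\partial P$. Thus there are $O(2^{km})$ cubes of side $2^{-k}$, and the sum is $O(\sum_{k\ge0}2^{-k\varepsilon})=O(1/\varepsilon)$.

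(i) *Step 1: ridges.* Fix a bad facet with inner normal $\sigma[\xi]_i$, so that $\xi\in I_{-\sigma}$. Take the frame given by Proposition 4.3, and extend its indices periodically modulo $m$. Put
$$v_k=-\sigma w_k,\qquad g_k(q)=\max_{\zeta\in D_k}\langle\zeta,q\rangle.$$
Then $g_k$ is a seminorm with kernel $\mathbb Rv_k$.

Place the origin in the hyperplane of the facet. Use coordinates $(q,t)$, where $q$ is $z$ with its $i$th coordinate deleted and $t=\sigma\langle[\xi]_i,z\rangle$. These coordinates are uniformly bi-Lipschitz equivalent to $z$, and $P\subset\{t\ge0\}$. We may choose the origin so that $1\le\|q\|\le3$ on $P$.

Let $\rho_k=\rho_0\beta^{-k}$, with constants $\beta$ and $\rho_0$ to be chosen, and define the lattices
$$\Lambda_k=\sum_{h=k}^{k+m-1}\rho_h\mathbb Z\,v_h\qquad(k\ge0).$$
Let $\psi_k$ be a coordinate function of $q$, or its negative, with $\psi_k(v_k)\ge1/\sqrt m$. For $a\in\Lambda_k$, let $c_{k,a}$ be the least multiple of $\tau\rho_k$ that is at least $\psi_k(a)$. Define
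$$\varphi_{k,a}(q)=\tau\big(3\rho_k+\langle v_k,q-a\rangle\big)-g_k(q-a),$$
$$R_{k,a}=\{(q,t)\mid0\le t\le\varphi_{k,a}(q),\ \psi_k(q)\le c_{k,a}\}.$$
We call $R_{k,a}$ a *ridge of level* $k$. Its *end* is the face on which $\psi_k(q)=c_{k,a}$. Its *grid* is the standard grid of side $\tau\rho_{k+1}$ in the coordinates $z$.

The function $\varphi_{k,a}$ is a minimum of affine functions whose gradients $\zeta$ are the vertices of $\tau v_k+D_k$. In particular, it is 1-Lipschitz. Moreover,
$$t-\langle\zeta,q\rangle=\langle\sigma[\xi-\sigma\zeta]_i,z\rangle,\qquad\xi-\sigma(\tau v_k+D_k)=\xi+\tau w_k+D_k\subset I_\sigma.\tag{11}$$
Hence the upper facets of a ridge have slopes in $X_{j+1}$. Since $\xi+\tau w_k+D_k$ is convex, every outer normal to a ridge at a point with $t>0$ outside its end lies in $\mathcal N$.

*Step 2: the ends are covered.* For $(q,t)\in R_{k,a}$, write $q=a+\lambda v_k+u$ with $u\perp v_k$. Then
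$$t+g_k(u)\le\tau(3\rho_k+\lambda),\qquad\lambda\psi_k(v_k)\le\|u\|+\tau\rho_k.$$
On the end, the second inequality also holds with $|\lambda|$ in place of $\lambda$. Thus there is a constant $A$, independent of $\beta$ and $\rho_0$, such that for small $\tau$ and in the coordinates $(q,t)$:

- the ridge lies within $A\tau\rho_k$ of the segment $[a-3\rho_kv_k,a]\times\{0\}$;
- its end lies within $A\tau\rho_k$ of $(a,0)$.

Take $\beta=2A+2$. Then take $\rho_0$ so large that all nonzero points of $\Lambda_0$ have norm at least $4$. For small $\tau$, the ends of level zero miss $P$.

The lattices $\Lambda_k$ and $\Lambda_{k+1}$ differ only in the direction $v_k$. So every $a'\in\Lambda_{k+1}$ can be written as $a-\theta v_k$ with $a\in\Lambda_k$ and $\rho_k\le\theta<2\rho_k$. It follows that
$$\varphi_{k,a}(a')>\tau\rho_k,\qquad\psi_k(a')\le c_{k,a}-\rho_k/\sqrt m.\tag{12}$$
On the end of $R_{k+1,a'}$ we therefore have
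$$\varphi_{k,a}(q)-t>\tau\rho_k-2A\tau\rho_{k+1}>0,$$
and also $\psi_k(q)<c_{k,a}$ for small $\tau$. This end lies in a hyperplane of the grid of $R_{k,a}$. We have proved:

(∗) Every point of $\operatorname{int}P$ on the end of a ridge lies in the interior of another ridge and on a hyperplane of the grid of that ridge.

*Step 3: the children.* Carry out this construction for each bad facet. The children are all the sets $P\cap R\cap Q$ with nonempty interior, where $R$ is a ridge and $Q$ is a closed cube of its grid. They have type $j+1$.

At level $k$ there are $O(\rho_k^{-m})$ ridges meeting $P$. Each meets $O(1/\tau)$ cubes of its grid, and these cubes have diameter $O(\tau\rho_k)$. Hence
$$\sum(\operatorname{diam}P')^{m+\varepsilon}=O\Big(\sum_{k\ge0}\rho_k^{-m}\tau^{-1}(\tau\rho_k)^{m+\varepsilon}\Big)=O(\tau^{m-1}/\varepsilon).$$
There are finitely many children at each level, and they approach the facet hyperplanes as $k\to\infty$. This gives (a).

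*Step 4: verification of* (b). Let $B$, $c$ and $z$ be as in (b), and suppose that its second alternative fails. Since $B$ misses $\Sigma$, it is contained in every child whose interior it meets. Consequently, for every ridge $R$ and every cube $Q$ of its grid,
$$z\in R\cap Q,\quad B\cap\operatorname{int}(R\cap Q)\ne\emptyset\quad\Longrightarrow\quad z\in\operatorname{int}(P\cap R\cap Q).\tag{13}$$

Suppose first that $z\in\partial P$. Then $B$ is tangent to a facet at $z$, and it suffices to show that this facet is good. If it is bad, use its coordinates and choose $a'\in\Lambda_{k+1}$ within $O(\rho_k)$ of the $q$-coordinate of $z$. By (12), the point $(a',\tau\rho_k)$ is interior to a ridge of level $k$. It lies in $B$ for large $k$, because the lower boundary of $B$ has height $O(\rho_k^2)$ above $a'$. Thus $B$ is contained in children of arbitrarily small diameter, which is impossible.

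Suppose next that $z\in\operatorname{int}P$. Since $z\in\Sigma$, there is a ridge $R\ni z$ such that $z$ lies on $\partial R$ or on a hyperplane of the grid of $R$.

We claim that $B$ misses $\operatorname{int}R$ for every such ridge. Otherwise, by convexity, the open set $B\cap\operatorname{int}R$ would have $z$ in its closure. It would then meet the interior of a grid cube $Q\ni z$. By (13), $z$ would be interior to both $R$ and $Q$, a contradiction.

Since $z\in\partial B$, the claim shows that $z$ is not interior to any such ridge. Hence $z\in\partial R$, and by (∗), $z$ is not on the end of $R$. A hyperplane separating $B$ from $R$ is tangent to $B$ at $z$, so $c-z$ is an outer normal to $R$ there. By (11), $c-z\in\mathcal N$. □

**Theorem 4.1** *Let $m\ge1$ and $\eta>0$. For all sufficiently small $\kappa>0$ there is a locally bounded map $C:\mathbb R^m\rightrightarrows\mathbb R$, with closed graph and nonempty values, such that*
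$$\operatorname{lip}C(z)\le\tfrac12,\qquad\kappa(\operatorname{gph}C,z,\mathbb R^{m+1})\ge\kappa\qquad\text{for every }z\in\operatorname{gph}C,$$
*and*
$$\dim\operatorname{gph}C-m\le\begin{cases}(1+\eta)\log2/\log(1/\kappa),&m=1,\\ \kappa^{m-1-\eta},&m\ge2.\end{cases}$$
*Consequently,* (5) *holds.*

*Proof* Put $\tau=\kappa/\gamma_m$. For $m=1$, combine Propositions 4.1 and 4.2, and note that $T\to\infty$, $r\to0$ and $\log(1/r)\sim\log(1/\kappa)$.

For $m\ge2$, fix $L$ with $(m-1)/(L+1)<\eta$. Take the sets of Proposition 4.3 and a point $\xi_0\in X_1\cap I_+$. Cells with slopes in $\{0,\xi_0\}$ have type 1. Starting from such a cell $P$, apply Proposition 4.4(i) for $L$ generations and then Proposition 4.4(ii) once. The resulting cubes again have type 1, so the cycle can be repeated.

Set $\varepsilon=2\Gamma\tau^{(m-1)L/(L+1)}$, which is at most one for small $\tau$. Each cycle multiplies the sum of the $(m+\varepsilon)$th powers of the diameters by at most
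$$\Big(\frac{\Gamma\tau^{m-1}}{\varepsilon}\Big)^L\frac\Gamma\varepsilon=2^{-L-1}.$$
Hence $\mathcal H^{m+\varepsilon}(Z(P))=0$. Proposition 4.1 now gives a map with $\dim\operatorname{gph}C\le m+\varepsilon$, and $\varepsilon\le\kappa^{m-1-\eta}$ for small $\kappa$.

These maps satisfy (H$_\kappa$) with $f(p,x)=x$. Together with Theorem 3.1, this proves (5). □

**Corollary 4.1** *Let $m\ge n\ge1$ and $\varepsilon>0$. There is a locally bounded map $C:\mathbb R^m\rightrightarrows\mathbb R^n$, with closed graph, nonempty values and the Aubin property at every point of its graph, such that:*

(i) *$\dim C(p)\le\varepsilon$ for every $p$;*

(ii) *condition* (4) *holds at every point of $\operatorname{gph}C$, for every objective that is strictly differentiable there;*

(iii) *for every such objective and every $K\ne\{0\}$, estimate* (2) *fails at each $\bar z\in\operatorname{gph}S$ for which $\nabla_xf(\bar z)$ is surjective and $\operatorname{gph}\mathcal F$ is closed near $(\bar p,\bar y)$.*

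*Proof* Let $C_1:\mathbb R\rightrightarrows\mathbb R$ be given by Propositions 4.1 and 4.2, with $\tau$ so small that $n\log8/\log(1/r)\le\varepsilon$. Put
$$C(p)=C_1(p_1)\times\dots\times C_1(p_n).$$
Each value of $C_1$ is a countable union of sets of upper box dimension at most $\varepsilon/n$. Upper box dimension is subadditive on products, which gives (i).

Up to the order of coordinates, the normal cone to $\operatorname{gph}C$ is the product of $n$ normal cones to $\operatorname{gph}C_1$ and the zero cone in the unused parameters. It therefore contains no line, which gives (ii). Assertion (iii) follows from Proposition 3.1(ii). The remaining properties pass from $C_1$ to the product. □

**Example 4.1** Take this map $C$, with $f(p,x)=x$ and $K=\mathbb R^n_+$. Then
$$\mathcal F(p)=S(p)=\{(\min C_1(p_1),\dots,\min C_1(p_n))\}.$$
This map is continuous, because $C_1$ is locally bounded and has closed graph and the Aubin property. Every hypothesis of [13, Theorem 3.1] other than (3) holds, and all feasible sets have dimension at most $\varepsilon$. Nevertheless, (2) fails at every point of $\operatorname{gph}\mathcal F$.

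**Remark 4.1** Two finer questions are not settled here. For $m\ge2$, (5) determines the exponent of $\delta_m(\kappa)$ but not the factor $\kappa^{o(1)}$. Also, Theorem 3.1 holds for every positive rank of $\nabla_xf(\bar z)$, whereas the examples of Theorem 4.1 have rank one. For a prescribed rank between $2$ and $m$, Corollary 4.1 shows that the values can have arbitrarily small dimension, but we have not determined the optimal dependence on $\kappa$.
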